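# Inductive Inference of Prolog Programs with Unbounded Bodies from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Arimura and Shinohara showed that linearly covering Prolog programs are inferable from positive data when both the number of clauses and the length of bodies are bounded. We determine how far the second bound can be relaxed. Join two local variables of a clause when they share a subgoal. If these graphs have bounded tree-depth, then for every $m$ the programs with at most $m$ clauses are inferable from examples of the target predicate alone. For every other subgraph-closed class of graphs, inference fails already with two clauses, even for a finite team of learners. For arbitrary sets of linearly covering clauses, we give a condition on subsumption that suffices for inference with boundedly many clauses over every background of size-non-increasing facts. For nonrecursive function-free clauses the condition is also necessary, and it reduces to a well-quasi-ordering property exactly on the graph classes of bounded expansion. The necessity results are proved for one constant and one binary function symbol.

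## 1. Introduction

This paper concerns the identification of a Prolog program from positive examples. A learner reads the true ground atoms of one target predicate, in an arbitrary order, and has to converge to a program defining exactly these atoms. It sees no false atoms and no examples of auxiliary predicates.

Gold's theorem [Gol67] shows that some restriction on programs is needed. Shinohara [Shi91] found that for linear Prologs, which have no local variables, it is enough to bound the number of clauses. Arimura and Shinohara [AS93] admitted local variables in their *linearly covering programs*, at the price of a second bound on the number of subgoals in a clause. They also showed that this bound cannot simply be dropped when four clauses are allowed.

Later work enlarged the permitted data flow. Krishna Rao [Rao00, Rao05] treated variables read by several subgoals, and outputs larger than inputs. Martin and Sharma [MS99] showed that, for the classes they study, inference amounts to finding in the limit bounds on the number of clauses and of local variables. Jain and Sharma [JS02] gave ordinal bounds on mind changes. Recent work on clause systems for graphs uses membership queries in addition to positive data [SMSU26].

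Counting subgoals or variables does not locate the obstacle, however. Consider the two families

$$p(x;)\leftarrow q(x;y_1),\ q(y_1;y_2),\ \dots,\ q(y_{n-1};y_n), \tag{1.1}$$

$$p(x;)\leftarrow q(x;y_1),\ q(y_1;y_2),\ \dots,\ q(y_{n-1};y_n),\ r(y_n;), \tag{1.2}$$

where $n\ge1$ and the semicolon separates inputs from outputs. We shall see that all clauses (1.1) can be added to the class of [AS93] without harm, while no infinite set of clauses (1.2) can. The question of this paper is which bodies a learner can afford. We give four answers.

1. For restrictions on the graph formed by the local variables, the boundary is *bounded tree-depth*. Within it, any fixed number of clauses is inferable. Outside it, two clauses are too many (Theorem 4.3). This contains both the positive and the negative theorem of [AS93] in stronger form for their alphabet, and two is the least possible number.
2. For nonrecursive function-free clauses in which each variable is produced once and consumed once, the original bound is essentially forced. The clauses usable on examples of any given size must have bounded length (Theorem 4.4).
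3. A set of nonrecursive function-free clauses permits inference over every background if and only if it contains no *ladder*, a configuration defined by subsumption (Theorem 4.6). Sufficiency holds for all sets of linearly covering clauses.
4. For nonrecursive function-free clauses, this criterion reduces to well-quasi-ordering precisely on the subgraph-closed graph classes of *bounded expansion* (Theorem 4.7). These include the series-parallel, planar and bounded-degree graphs.

The necessity statements use the alphabet $\{a,f\}$ of the counterexample in [AS93]. The first two use finite programs only. The last two allow infinite background knowledge.

Several tools are borrowed. We use Wright's finite elasticity [Wri89, MSW91]. Theorem 3.5 is close to the preservation theorems of Kanazawa [Kan98] and Akama [Aka11], and we prove it directly. Well-quasi-orders were applied to unions of pattern languages in [SA00]. Lemma 3.3 and the constructions in Theorem 4.7 adapt the theory of restricted homomorphism dualities of Nešetřil and Ossona de Mendez [NO08, NO12], which goes back to Häggkvist and Hell [HH93]. Our contribution is the characterizations of inferability and the counterexamples they require.

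Section 2 fixes notation. Section 3 introduces dependency graphs and ladders and proves the sufficient condition. Section 4 proves the four characterizations, and Section 5 states what remains open.

## 2. Preliminaries

We use the terminology of Lloyd [Llo87]. A language has a finite set $\Pi$ of predicate symbols and a finite set $\Sigma$ of function symbols, including a constant. An atom is written $p(\mathbf s;\mathbf t)$, with inputs $\mathbf s$ and outputs $\mathbf t$. Every predicate has at least one input, and may have no output.

The *size* $|\mathbf t|$ of a sequence of terms is its number of occurrences of variables and function symbols. The multiset $[\mathbf t]$ contains each occurrence of a variable in $\mathbf t$, and one token $\mathbf 1$ for each occurrence of a function symbol.

**Definition.** A clause with head $p(\mathbf s;\mathbf t)$ is *linearly covering* if its subgoals can be run in some order as follows. Start with the *pool* $[\mathbf s]$. A subgoal $q(\mathbf u;\mathbf v)$ removes $[\mathbf u]$, which must be contained in the pool, and adds $[\mathbf v]$. The final pool must contain $[\mathbf t]$.

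This is equivalent to the definition by series and parallel blocks in [AS93]. Every block can be run sequentially, and each sequential step is an atomic block in parallel with an empty block. As in [AS93], a variable may be produced more than once. All clauses of programs below are linearly covering.

A ground atom $p(\mathbf s;\mathbf t)$ is *non-increasing* if $|\mathbf t|\le|\mathbf s|$. A ground clause, not necessarily linearly covering, is *non-increasing* if all its atoms are. A *background* is any set $B$ of non-increasing ground atoms. We write $M(P\cup B)$ for the least Herbrand model of a program $P$ with background $B$, and $M(p,P\cup B)$ for its atoms with predicate $p$, the *meaning* of $p$.

**Lemma 2.1.** (cf. [AS93]) Suppose that all subgoals of a ground instance of a linearly covering clause are non-increasing. Then the head is non-increasing, and the total size of the pool never exceeds the input size of the head. Consequently, every atom in a proof tree of $w$ from $P\cup B$ is non-increasing and has input size at most that of $w$.

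**Proof.** No step increases the size of the pool. The input of each subgoal, and the output of the head, are contained in a pool. The last statement follows by induction on the proof tree. ∎

Thus only finitely many atoms matter for $w$, and membership in $M(P\cup B)$ is decidable relative to $B$.

A clause $C$ *subsumes* a clause $D$ if some substitution maps the head of $C$ to the head of $D$ and every subgoal of $C$ to a subgoal of $D$.

Next, we recall inference. A *learner* maps finite sequences of examples to conjectures. A class of nonempty sets is *inferable* if one learner converges to a correct conjecture on every enumeration of every member. It is *effectively inferable* if the learner can be chosen computable. Empty meanings are ignored. Our negative results hold for arbitrary learners.

**Theorem 2.2.** ([Ang80]) If a class is inferable, then every member $L$ has a *tell-tale*: a finite $T\subseteq L$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$.

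**Definition.** A class has *finite elasticity* if there are no objects $w_1,w_2,\dots$ and members $L_1,L_2,\dots$ such that $w_i\notin L_i$ for all $i$ and $w_i\in L_j$ for all $j>i$.

**Theorem 2.3.** ([Wri89, MSW91]) A uniformly recursive class with finite elasticity is effectively inferable. By relativization, every countable class with finite elasticity is inferable.

Finally, we need two notions on finite graphs. The *tree-depth* of the empty graph is $0$. That of a disconnected graph is the maximum over its components. That of a connected graph is one plus the least tree-depth obtainable by deleting a vertex. A class has bounded tree-depth if and only if the lengths of paths in its members are bounded [NO12].

**Theorem 2.4.** ([NO08, Dvo08]; see [NO12]) For a class $\mathcal G$ closed under subgraphs, the following are equivalent.

1. For every $c$ there is $N$ such that every member has an $N$-coloring of its vertices in which any $c$ colors induce a subgraph of tree-depth at most $c$.
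2. For every $\ell$, the following graphs $H$ have bounded chromatic number: those from which a member of $\mathcal G$ is obtained by subdividing each edge into a path of length at most $\ell$.

Such a class is said to have *bounded expansion*. Every class of bounded degree and every proper minor-closed class has bounded expansion.

## 3. Dependency Graphs and Ladders

**Definition.** A variable of a clause is *local* if it does not occur in the head. The *dependency graph* of the clause has the local variables as vertices. Two of them are adjacent if they occur in a common subgoal.

**Example 3.1.** The dependency graphs of (1.1) and (1.2) are paths. The clause

$$p([x_1,\dots,x_n];[z_1,\dots,z_n])\leftarrow q(x_1;y_1),r(y_1;z_1),\dots,q(x_n;y_n),r(y_n;z_n),$$

with Prolog lists in its head, has $2n$ subgoals and $n$ local variables. Its dependency graph has tree-depth $1$.

**Definition.** The *weight* of a clause is the least input size of the head among its non-increasing ground instances, or $\infty$ if there are none. A set $\mathcal E$ of clauses is *locally well-quasi-ordered* if, in every infinite sequence of members of bounded weight, some clause subsumes a later one.

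By Lemma 2.1, a clause cannot be used to prove an example whose input size is below its weight.

**Definition.** A *ladder* in $\mathcal E$ consists of clauses $C_1,C_2,\dots$ in $\mathcal E$ and non-increasing ground clauses $D_1,D_2,\dots$ such that, for every $i$,

- $C_i$ does not subsume $D_i$, and
- $C_j$ subsumes $D_i$ for all $j>i$.

Every infinite subsequence of a ladder is a ladder. Hence the union of two sets without ladders has no ladder.

**Lemma 3.2.** A locally well-quasi-ordered set has no ladder.

**Proof.** In a ladder, $C_2,C_3,\dots$ all subsume $D_1$, so their weights are bounded. Thus $C_i$ subsumes $C_j$ for some $i<j$. Since $C_j$ subsumes $D_i$, so does $C_i$, a contradiction. ∎

Let $X$ be a finite set of variables. Two finite sets of atoms are *$X$-equivalent* if each is mapped into the other by a substitution fixing $X$. The *graph of a set of atoms outside $X$* is defined like a dependency graph, on the variables not in $X$.

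**Lemma 3.3.** Fix $X$, $b$ and $d$. Consider finite sets of atoms of size at most $b$ whose graphs outside $X$ have tree-depth at most $d$. They fall into finitely many $X$-equivalence classes.

**Proof.** We use induction on $d$, for all $X$ together. There are finitely many atoms of size at most $b$ with variables in $X$. This settles $d=0$.

For $d>0$, group the remaining atoms of a set by the components of its graph. Each component has a variable whose deletion leaves tree-depth at most $d-1$. Rename that variable to a fixed $y\notin X$. By induction for $X\cup\{y\}$, the possible components fall into finitely many $X$-equivalence classes.

Different components share only variables in $X$, so substitutions on them can be chosen independently. Hence a set is determined up to $X$-equivalence by its atoms over $X$ and by the collection of classes of its components. ∎

**Lemma 3.4.** For every $d$, the linearly covering clauses whose dependency graphs have tree-depth at most $d$ are locally well-quasi-ordered. So are those of body-length at most $k$, for every $k$.

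**Proof.** By Lemma 2.1, all atoms of a clause of weight at most $b$ have size at most $2b$. Up to renaming, there are finitely many such heads. Apply Lemma 3.3 with $X$ the set of head variables. It leaves finitely many clauses up to mutual subsumption. With body-length at most $k$, there are finitely many clauses up to renaming. ∎

The next theorem passes from single clauses to whole programs, with arbitrary recursion and unobserved auxiliary predicates.

**Theorem 3.5.** Let $\mathcal E$ be a set of linearly covering clauses with no ladder. For every $m$, every background $B$ and every predicate $p$, the class

$$\{M(p,P\cup B)\mid P\subseteq\mathcal E,\ \#P\le m\}$$

has finite elasticity. The same holds for the models $M(P\cup B)$.

**Proof.** Suppose that atoms $w_i$ and programs $P_i$ witness the contrary. Passing to a subsequence, we may assume that all programs have the same number of clauses. Write $C_i^l$ for the $l$-th clause of $P_i$.

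There are countably many non-increasing ground clauses. By a diagonal choice of subsequence, we may assume that for each such clause $D$ and each $l$, the truth of "$C_j^l$ subsumes $D$" is eventually constant in $j$. Let $K^l$ be the set of $D$ for which it is eventually true.

Call $i$ *defective at $l$* if $C_i^l$ fails to subsume some member of $K^l$. Suppose that infinitely many $i$ are defective at $l$. Choose such indices successively, each with a witness from $K^l$, and each so late that its clause subsumes all earlier witnesses. This gives a ladder. Hence we can fix an index $i$ that is defective at no $l$.

Let $F$ be the set of non-increasing ground clauses, with bodies regarded as sets, whose atoms have input size at most that of $w_i$. It is finite. Choose $j>i$ so large that, for all $l$, every member of $F$ subsumed by $C_j^l$ belongs to $K^l$.

The atom $w_i$ has a proof from $P_j\cup B$. By Lemma 2.1, each application of a program clause in this proof is a member of $F$ subsumed by some $C_j^l$. It is therefore subsumed by $C_i^l$. By induction on the proof, $w_i\in M(P_i\cup B)$, a contradiction. ∎

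We now say what it means for a set of clauses to be a harmless addition to the class of [AS93].

**Definition.** A set $\mathcal E$ is *safe* if the following holds for all $m$ and $k$, every finite enlargement of $\Pi$, every target predicate and every background. The meanings of the target defined by programs with at most $m$ clauses, each in $\mathcal E$ or of body-length at most $k$, form an inferable class.

**Corollary 3.6.** Every set $\mathcal E$ of linearly covering clauses with no ladder is safe. The learners are computable when $\mathcal E$ is recursively enumerable and the background is recursive.

**Proof.** By Lemmas 3.2 and 3.4, adding the clauses of body-length at most $k$ creates no ladder. Apply Theorems 3.5 and 2.3, using Lemma 2.1 for uniform decidability. ∎

**Example 3.7.** Each clause of (1.1) subsumes all longer ones, so that family is safe.

For a richer example, take a finite rooted forest whose nodes $v$ are labelled by predicates $r_v$ from a fixed finite set. Form a clause with head $p(x;)$. For each node $v$, include the subgoals $g(x;v),r_v(v;x)$. Whenever $u$ is a proper ancestor of $v$, include $g(x;u),q(u;v),r_v(v;x)$. An embedding of forests preserving labels and ancestors gives subsumption. By Kruskal's theorem [Kru60], the set of all these clauses is locally well-quasi-ordered, and hence safe. Its dependency graphs contain arbitrarily large cliques.

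## 4. Main Results

We first treat restrictions on dependency graphs, then clauses with strictly linear data flow, and finally arbitrary sets of clauses.

**Theorem 4.1.** For every finite language and all $d$ and $m$, the linearly covering programs with at most $m$ clauses, whose dependency graphs have tree-depth at most $d$, are effectively inferable from positive examples of a target predicate. Their least Herbrand models are also effectively inferable. For any fixed $k$, arbitrary linearly covering clauses of body-length at most $k$ may be admitted as well.

**Proof.** The set of permitted clauses is decidable, and has no ladder by Lemmas 3.2 and 3.4. Apply Theorems 3.5 and 2.3 with the empty background. ∎

From now on, $\Sigma=\{a,f\}$, where $a$ is a constant and $f$ is binary. Every ground term has odd size. It is uniquely of the form $f(e_1,f(e_2,\dots f(e_n,a)\dots))$, and we regard it as a list of *length* $n$.

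**Theorem 4.2.** Let $p$ have one input and one output. Consider the programs consisting of the fact $p(x;x)$ and one further linearly covering clause over $p$ whose dependency graph is a disjoint union of paths. Their least Herbrand models do not form a finite union of inferable classes.

**Proof.** Fix $r\ge1$. For $\mathbf w=w_1,\dots,w_r$, put

$$\langle\mathbf w\mid u,v\rangle=f(w_1,f(w_2,\dots f(w_r,f(u,v))\dots)).$$

Let $\mathbf w^i$ be $\mathbf w$ with its $i$-th entry replaced by $a$. Write $s\Rightarrow^n t$ for the $n$ subgoals $p(s;x_1),p(x_1;x_2),\dots,p(x_{n-1};t)$, with fresh variables $x_j$.

For $\mathbf n\in\{1,2,\dots,\infty\}^r$, the second clause of $P_{\mathbf n}$ has the head

$$p\bigl(\langle\mathbf w\mid f(e,u),v\rangle;\ \langle\mathbf w\mid u,f(e,v)\rangle\bigr).$$

A ground instance of this head is a *move with parameter $\mathbf w$*. It transfers one element from the first list to the second. For each $i$ with $n_i<\infty$, the body contains the two chains

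$$\langle\mathbf w^i\mid w_i,v\rangle\Rightarrow^{n_i}\langle\mathbf w^i\mid a,z_i\rangle,\qquad \langle\mathbf w^i\mid z_i,a\rangle\Rightarrow^{n_i}\langle\mathbf w^i\mid v,w_i\rangle.$$

The initial pool has $r+2$ tokens and the variables $\mathbf w,e,u,v$. The first chain consumes $r+2$ tokens and $\mathbf w,v$. It produces exactly what the second chain consumes, and the second chain restores the initial pool. So the clause is linearly covering. Its dependency graph has one path for each finite $n_i$.

We claim that $M(P_{\mathbf n})$ consists of the identity atoms and the moves whose parameters satisfy

$$\operatorname{length}(w_i)\le n_i\quad\text{for all }i. \tag{4.1}$$

Every atom of the model is an identity or a move, and a move shortens the first list by one. Thus the first chain for $i$ forces $\operatorname{length}(w_i)\le n_i$.

Conversely, assume (4.1), and use induction on the number of entries of $\mathbf w$ different from $a$. If $w_i=a$, identity atoms satisfy both chains for $i$, with $z_i=v$. Otherwise, all moves with parameter $\mathbf w^i$ are available by induction. The first chain transfers the elements of $w_i$ onto $v$, and the second transfers them onto the empty list, restoring $w_i$. Identity atoms fill the remaining steps. This proves the claim.

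Suppose that $r$ inferable classes cover these models. We choose

$$L_j=M(P_{(n_1,\dots,n_j,\infty,\dots,\infty)})\qquad(0\le j\le r)$$

successively. Assign each $L_j$ to a class containing it, and fix a tell-tale $T_j$ in that class. By the claim, $L_{j-1}$ is the strictly increasing union of the candidates for $L_j$ as $n_j$ grows. We can therefore choose $n_j$ so that $L_j$ contains $T_0,\dots,T_{j-1}$.

Two of these $r+1$ models, say $L_i$ and $L_j$ with $i<j$, are assigned to the same class. But $T_i\subseteq L_j\subsetneq L_i$, a contradiction. ∎

**Theorem 4.3.** Let $\Pi$ contain a predicate $p$ with one input and one output, and let $\mathcal G$ be a nonempty class of graphs closed under subgraphs. Let $\mathcal C_m$ be the class of meanings of $p$ defined by linearly covering programs with at most $m$ clauses and dependency graphs in $\mathcal G$. The following are equivalent.

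1. $\mathcal G$ has bounded tree-depth.
2. $\mathcal C_m$ is effectively inferable for every $m$.
3. $\mathcal C_2$ is a finite union of inferable classes.

**Proof.** Theorem 4.1 gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is immediate. If (1) fails, $\mathcal G$ contains every path, and hence every disjoint union of paths. Theorem 4.2 then refutes (3). ∎

The number two is optimal. A program with one clause either is a fact or has the empty model, so Theorem 4.1 covers all one-clause meanings.

We next consider sets of clauses that need not be described by graphs.

**Definition.** A *scheme* is a linearly covering clause whose arguments are all variables and whose head predicate does not occur in its body. It is *point-to-point* if each variable occurs exactly once among the head inputs and subgoal outputs, and exactly once among the subgoal inputs and head outputs.

Programs using schemes may still be recursive through their other clauses. The clauses (1.2) are point-to-point and have weight $1$. The clauses (1.1) are not point-to-point, because $y_n$ is never consumed.

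**Theorem 4.4.** For any set $\mathcal S$ of point-to-point schemes, the following are equivalent.

1. For every $b$, the members of weight at most $b$ have bounded body-length.
2. $\mathcal S$ is safe.
3. For every $m$ and every new target predicate, programs with at most $m$ clauses, each in $\mathcal S$ or of body-length at most one, define an inferable class over the empty background.

**Proof.** Under (1), there are finitely many members of each finite weight up to renaming. Lemma 3.2 and Corollary 3.6 give (2), which implies (3).

Suppose that (1) fails for $b$. For each member of weight at most $b$, fix a non-increasing ground instance witnessing this bound. Replacing terms by terms of equal size, we may bind all variables to *numerals*, that is, lists of $a$'s. For a numeral $u$, let $u\cdot x$ be the result of replacing its final $a$ by the term $x$.

The *depth* of a subgoal is one plus the greatest depth of a producer of its inputs, where the head has depth zero. Subgoals can be run in order of depth. Just before a given depth is reached, the inputs of all its subgoals are in the pool. By Lemma 2.1, there are at most $b$ subgoals of each depth.

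Hence, for every $n$, some member $C_n$ has subgoals $A_1,\dots,A_{n+1}$ and variables $y_0,\dots,y_n$ forming a pipeline: $y_0$ is a head input, $A_l$ produces $y_l$ for $1\le l\le n$, and $A_{l+1}$ consumes $y_l$ for $0\le l\le n$. Keep infinitely many $n$ for which the instantiated head $p(\mathbf s;\mathbf t)$ and the position of $y_0$ are the same. Let $\mathbf s\cdot x$ be $\mathbf s$ with the numeral $u$ in that position replaced by $u\cdot x$.

Every ground term reduces to $a$ by applying at the root the rules

$$f(a,x)\to x,\qquad f(f(x,y),z)\to f(x,f(y,z)).$$

Indeed, the first decreases the size, and the second preserves the size and shortens the leftmost branch. Let $Q$ consist of the following facts:

- all non-increasing atoms with numeral arguments, input size at most $b$, and predicate in $\Pi\setminus\{p\}$;
- all atoms obtained from these by replacing one input $u$ by $u\cdot\alpha$ and one output $v$ by $v\cdot\beta$, where $\alpha\to\beta$ is one of the rules.

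The set $Q$ is finite and linearly covering. In each ground instance of its facts, the input size exceeds the output size by at most $b+2$. With a new predicate $r$, put

$$P_n=Q\cup\{C_n,\ \ r(\mathbf s\cdot x;)\leftarrow p(\mathbf s\cdot x;\mathbf t)\},\qquad P_\infty=\{r(\mathbf s\cdot x;)\}.$$

Since $C_n$ is point-to-point, the loss of size at its head is the sum of the losses at its subgoals. Thus $M(r,P_n)$ is a finite subset of the infinite set $M(r,P_\infty)$.

Now let $x_0\to\dots\to x_h=a$ be a reduction, and let $n\ge h$. In the fixed instance of $C_n$, change the value $u$ of $y_l$ to $u\cdot x_l$ for each $l<h$. The subgoals $A_1,\dots,A_h$ become instances of facts of the second kind, and the other subgoals are unchanged. Therefore $r(\mathbf s\cdot x_0;)\in M(r,P_n)$.

Every finite subset of $M(r,P_\infty)$ thus lies in some $M(r,P_n)$. By Theorem 2.2, (3) fails for $m=\#Q+2$. ∎

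For general schemes, we need a way to represent finite structures by terms.

**Lemma 4.5.** Regard the arguments of a clause $D$ as indivisible symbols. Suppose that they are assigned odd positive sizes making every atom non-increasing. Then they can be replaced by distinct ground terms, outside any given finite set, so that the resulting clause is non-increasing and is subsumed by the same schemes as $D$.

**Proof.** Choose a large odd $\lambda$, and replace a symbol of size $j$ by a term of size $\lambda j$. There are enough distinct terms when $\lambda$ is large. All size inequalities are preserved. Subsumption by a scheme is unaffected by an injective replacement of arguments. ∎

Function symbols can also be handled if examples carry an identifier. Call a clause *keyed* if one variable is the first input and first output of each of its atoms and occurs nowhere else, and its head predicate does not occur in its body.

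**Theorem 4.6.** Let $\mathcal E$ be a set of schemes, or a set of keyed linearly covering clauses. Then $\mathcal E$ is safe if and only if it has no ladder. If it has a ladder, inference over some background fails already for $m=k=2$.

**Proof.** One direction is Corollary 3.6. Let $(C_i,D_i)$ be a ladder. After its first pair is dropped, all heads have the same predicate $p$. No $C_i$ has $p$ in its body, so we may delete the $p$-atoms from the bodies of the $D_i$.

We first separate the $D_i$. For schemes, use Lemma 4.5 to make their sets of arguments pairwise disjoint. For keyed clauses, retain only those subgoals of $D_i$ that carry the key of its head in both key positions, and then give different $D_i$ different keys. In either case we still have a ladder.

Let $B_0$ be the union of the bodies of the $D_i$. Consider a ground instance of $C_i$ that has the head of $D_i$ and has all its subgoals in $B_0$. We claim that all those subgoals belong to $D_i$. For keyed clauses, they have its key. For schemes, run the subgoals in pool order. Each has an input supplied by the head or by an earlier subgoal, so the claim follows by induction from disjointness. As $C_i$ does not subsume $D_i$, no such instance exists.

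Write $p(\mathbf s_i;\mathbf t_i)$ for the head of $D_i$. We have shown that $B_0\cup\{C_i\}$ does not prove this atom. It does prove $p(\mathbf s_j;\mathbf t_j)$ for all $j<i$.

Take new predicates $g$ and $r$. Obtain $B$ by adding all atoms $g(\mathbf s_i,\mathbf t_i;\mathbf s_i,\mathbf t_i)$ to $B_0$, and put

$$\begin{aligned}P_i&=\{C_i,\ \ r(\mathbf x,\mathbf y;)\leftarrow g(\mathbf x,\mathbf y;\mathbf x,\mathbf y),\ p(\mathbf x;\mathbf y)\},\\ P_\infty&=\{r(\mathbf x,\mathbf y;)\leftarrow g(\mathbf x,\mathbf y;\mathbf x,\mathbf y)\}.\end{aligned}$$

These programs are linearly covering. Over $B$, the meaning of $r$ under $P_\infty$ consists of all atoms $r(\mathbf s_j,\mathbf t_j;)$. Under $P_i$ it is a subset that contains those with $j<i$ and omits the one with $j=i$. So the first meaning has no tell-tale. ∎

A ladder refers to auxiliary ground clauses. The last theorem determines when it is enough to compare the schemes with one another.

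**Theorem 4.7.** For a class $\mathcal G$ of graphs closed under subgraphs, the following are equivalent.

1. $\mathcal G$ has bounded expansion.
2. For every finite $\Pi$, a set of schemes with dependency graphs in $\mathcal G$ is safe if and only if it is locally well-quasi-ordered.

**Proof.** $(1)\Rightarrow(2)$. Locally well-quasi-ordered sets are safe by Lemma 3.2 and Corollary 3.6. Conversely, let $E_1,E_2,\dots$ be schemes of weight at most $b$, with graphs in $\mathcal G$, none of which subsumes a later one.

*Claim.* For every $i$ and every infinite set $J$ of indices greater than $i$, some non-increasing ground clause is not subsumed by $E_i$ but is subsumed by $E_j$ for infinitely many $j\in J$.

Applying the claim repeatedly, each time to the first remaining index, produces a ladder. Theorem 4.6 then shows that the set is not safe.

To prove the claim, fix an instance witnessing the weight of each $E_j$. It assigns every variable an odd size of at most $b$. Shrinking $J$ and renaming variables, we may assume that the $E_j$ with $j\in J$ have the same head, with the same sizes on its set $X$ of variables.

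Let $c$ be the number of variables of $E_i$. By Theorem 2.4(1), there is $N\ge c$ such that the local variables of each $E_j$ have an $N$-coloring in which any $c$ colors induce tree-depth at most $c$. For a set $I$ of $c$ colors, let $E_j[I]$ be the set of subgoals whose local variables all have colors in $I$.

By Lemma 3.3, we can shrink $J$ to an infinite set on which, for every $I$, all the sets $E_j[I]$ are $X$-equivalent. Fix one of the corresponding clauses, $E^*$. Choose maps $h_{j,I}$ from the variables of $E_j$ to those of $E^*$ that fix $X$ and send $E_j[I]$ into $E^*[I]$. For a local variable $y$ of $E_j$, define its *type* by

$$\tau_j(y)=\bigl(\text{color of }y,\ \text{size of }y,\ (h_{j,I}(y))_I\bigr),$$

and let $\tau_j$ fix $X$. There are finitely many types. Regard them as variables, and let $D$ have the common head and, as its body, the union of the $\tau_j$-images of the bodies of the $E_j$ for $j\in J$. This is a finite clause subsumed by all those $E_j$.

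Suppose that $E_i$ subsumes $D$. The types in its image have at most $c$ colors, all lying in some set $I$. Every subgoal in that image is $\tau_j(A)$ for some $j$ and some $A\in E_j[I]$. Replacing each type by its $I$-component turns this subgoal into $h_{j,I}(A)$, a subgoal of $E^*$, and fixes the head. Thus $E_i$ subsumes $E^*$, a contradiction.

The sizes on $X$ and those recorded in the types make every atom of $D$ non-increasing. Lemma 4.5 now gives the required ground clause.

$(2)\Rightarrow(1)$. Suppose that $\mathcal G$ does not have bounded expansion. We construct a safe set that is not locally well-quasi-ordered.

Apply Theorem 2.4(2), and partition the edges of each subdivided graph by the lengths of their paths. The chromatic number is at most the product of the chromatic numbers of the parts. Hence, for one fixed $\ell$, graphs of arbitrarily large chromatic number yield members of $\mathcal G$ when every edge is replaced by a path of length exactly $\ell$.

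In such a graph of sufficiently large chromatic number, choose an induced subgraph $H_i$ of chromatic number $i\ge2$. The remaining vertices still have large chromatic number, so they contain a long cycle $Z_i$. Make the lengths of the $Z_i$ strictly increasing. Orient $H_i$ acyclically and $Z_i$ cyclically, and subdivide each of their arcs into a directed path of length $\ell$. Call the resulting digraph $G_i$.

Let $S_i$ have the head $p(x;)$ and, for each arc $(y,z)$ of $G_i$, the subgoals

$$g(x;y),\quad q(y;z),\quad h(z;x).$$

This is a scheme of weight $1$ whose dependency graph is in $\mathcal G$. For $i<j$, the directed cycle of $G_i$ is shorter than every closed directed walk of $G_j$. Hence $S_i$ does not subsume $S_j$, and the set is not locally well-quasi-ordered.

Suppose that it has a ladder $(C_j,D_j)$. The $C_j$ are distinct. So $D_1$ is subsumed by some $S_i$ with $i$ greater than the number of distinct arguments of $D_1$. The substitution must identify the two ends of an edge of $H_i$. The path for that edge thus maps to a closed walk of length $\ell$, and all three subgoals of each of its arcs are in $D_1$.

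Mapping every subdivided edge onto this walk shows that every $S_{i'}$ subsumes $D_1$. In particular $C_1$ does, a contradiction. By Corollary 3.6, the set is safe. ∎

## 5. Conclusion

For linearly covering programs with a bounded number of clauses, tree-depth is the exact restriction on dependency graphs that permits inference from positive data. Without it, inference fails with two clauses. For point-to-point schemes, the body-length bound can be relaxed only by letting it depend on weight. For general schemes, inference over all backgrounds is characterized by the absence of ladders, and by local well-quasi-ordering exactly on graph classes of bounded expansion.

Three questions remain open. The counterexamples in Theorems 4.6 and 4.7 use infinite backgrounds that need not be recursive, and we do not know when finite auxiliary programs can replace them. For arbitrary sets of clauses with function symbols and no key, we have proved only sufficiency. Finally, all our results concern identification in the limit, and we give no polynomial bound on the time or the number of examples.
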